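# Two-stage Chance-constrained Lot-sizing Simulates Boolean Formulas: Limits on Beating Scenario Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chance-constrained lot-sizing, the planner chooses which demand scenarios to serve. Zhang, Gao and Ahmed showed that, under a Wagner–Whitin-type cost condition, fixing this choice leaves a linear program. If $\kappa$ of $m$ equiprobable scenarios may be discarded, their two-stage problem therefore reduces to $\binom m\kappa$ linear programs. They asked for a more efficient method. We show that these linear programs can evaluate any monotone Boolean formula in the scenario indicators, even with stationary costs and demands in $\{0,1,2\}$.

At any fixed rational risk level, it follows that a deterministic superpolynomial saving over enumeration, for all horizons polynomial in $m$, would prove that NEXP has no polynomial-size formulas. For inputs of quasi-polynomial length, the best exponent relative to enumeration equals that of formula satisfiability. Unconditionally, branching on scenario indicators can require $\binom{m-2r}{\kappa-r}$ leaves on a polynomial horizon, even with all cuts derived from $r$ undecided scenarios and one period. For $r=2$ this covers the algorithm of Zhang, Gao and Ahmed.

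## 1. Introduction

The uncapacitated lot-sizing problem (ULS) asks for a cheapest production plan that meets known demands over $T$ periods. Wagner and Whitin (1958) solve it by dynamic programming. Barany et al. (1984) describe its convex hull, and Pochet and Wolsey (1994) give a smaller description for Wagner–Whitin costs.

With random demands, one may require only that all of them be met with probability at least $1-\varepsilon$. Beraldi and Ruszczyński (2002) consider such a model with finitely many scenarios, and Liu and Küçükyavuz (2018) study a version with inventory costs. Luedtke et al. (2010) prove that chance-constrained linear programs with random right-hand sides are NP-hard. They and Küçükyavuz (2012) strengthen the formulations by mixing inequalities, and Lv et al. (2024) reduce the search trees by improved branching.

Zhang et al. (2019) introduce a two-stage model, SLSCC, in which early demands are known and later demands follow one of $m$ scenarios. Under a strengthened Wagner–Whitin condition, they give an integral linear description of the *$S$-subproblem*, in which the set $S$ of served scenarios is fixed. They also give a branch-and-bound algorithm with at most $2^m$ iterations, and leave open how to solve the problem more efficiently when $m$ varies.

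NP-hardness does not answer this question, since many NP-hard problems can be solved much faster than by enumeration. Nor can we appeal to the exponential time hypothesis, which has been reported false (see Kundu et al. 2026). The reported algorithms concern clauses of bounded width. We work with general formulas, for which, to our knowledge, no superpolynomial saving is known at arbitrary polynomial size.

Our main construction, Theorem 1, makes the $S$-subproblems evaluate a prescribed monotone formula. We choose the setup cost so that lots of $L$ and $L+1$ periods are equally economical. The cheapest plans are then paths in a grid. A scenario in which one unit is demanded a period early blocks a grid point, unless that scenario is discarded. This has three main consequences.

- For equiprobable scenarios and a fixed rational risk level, a superpolynomial saving over the $\binom m\kappa$ subproblems on all polynomial horizons would prove $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$ (Theorem 2). As far as we know, this separation is open.
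- For inputs of quasi-polynomial length, SLSCC and formula satisfiability admit exactly the same exponential savings (Theorem 3).
- At a fixed risk level, the search tree of Zhang et al. can need a constant fraction of $\binom m\kappa$ leaves, whichever indicators it branches on, even with all single-period mixing inequalities added (Theorem 4).

The first two are reductions, and the third is an unconditional lower bound. In all three, the horizon grows with $m$.

The use of general formulas as a source of hardness follows Abboud et al. (2016), who treat edit distance. Barrington et al. (1998) embed formulas in narrow mazes, and Proposition 2 is a variant of that idea. The removal of negations is due to Berkowitz (1982). The new step is to realize mazes by stationary lot-sizing, with one scenario per variable. The closest tree-size bound that we know is the exponential bound of Dey and Shah (2022) for the standard formulation of deterministic ULS. It does not apply here, because the deterministic subproblems are already convexified.

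Sect. 2 states the model. Sect. 3.1 gives the construction, and Sect. 3.2 derives the results on running time. Sect. 4 treats branch-and-bound. Propositions 1–3 are proved in the Appendix.

## 2. Mathematical Formulation

Write $[a,b]=\{a,\dots,b\}$. We number the deterministic periods $1-p,\dots,0$ and the uncertain periods $1,\dots,n$, so that $T=p+n$. Period $t$ has production cost $\alpha_t$, setup cost $\beta_t$ and holding cost $h_t$. For $t\le0$ its demand is $d_t$. Scenario $j\in[1,m]$ has probability $p_j$ and cumulative demand $D_{jt}$ over periods $1,\dots,t$. All data are nonnegative rationals, and $\varepsilon<1$.

Let $x,y,s$ denote production, setups and inventory, and let $z_j=1$ mean that scenario $j$ is discarded. Put $s_{-p}=0$ and $X_t=s_0+x_1+\dots+x_t$. Then SLSCC is

$$\min\ \sum_{t=1-p}^n(\alpha_tx_t+\beta_ty_t)+\sum_{t=1-p}^0h_ts_t+\sum_{j=1}^mp_j\sum_{t=1}^nh_ts_{jt}$$

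subject to

$$s_{t-1}+x_t=d_t+s_t,\qquad t\in[1-p,0],\tag{1}$$

$$s_{jt}=(X_t-D_{jt})(1-z_j),\qquad j\in[1,m],\ t\in[1,n],\tag{2}$$

$$\sum_jp_jz_j\le\varepsilon,\tag{3}$$

$$0\le x_t\le M_ty_t\ \text{ for all }t,\qquad s\ge0,\qquad y,z\text{ binary}.\tag{4}$$

Here $M_t$ is the largest total demand from period $t$ onward in any scenario. Zhang et al. write (2) with "$\ge$" and impose $X_t\ge D_{jt}(1-z_j)$ separately. This gives the same optimal value for every $z$.

Let $\operatorname{opt}(z)$ be the optimal value of the $S$-subproblem for $S=\{j:z_j=0\}$. Up to an additive constant, this is ULS with second-stage cumulative demands

$$E_t=\max_{j\in S}D_{jt}$$

and second-stage holding costs $h_t\sum_{j\in S}p_j$. By Wagner and Whitin (1958), some optimal plan partitions the horizon into intervals and produces the demand of each interval in its first period. Such lots respect the bounds $M_t$, since $E_{t'}-E_t\le\max_j(D_{jt'}-D_{jt})$. Thus $\operatorname{opt}(z)$ is obtained from a shortest path in an acyclic graph with $T+1$ nodes.

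Discarding another scenario never increases the cost. With equal probabilities and $\kappa=\lfloor\varepsilon m\rfloor$, the optimum is therefore the minimum of $\operatorname{opt}(z)$ over

$$Z_\kappa=\Big\{z\in\{0,1\}^m:\sum_jz_j=\kappa\Big\}.$$

**Definition 1.** An instance is *simple* if:

- $p_j=1/m$ for all $j$, and $\varepsilon=\kappa/m$ with $\kappa\in[1,m-1]$;
- the first stage is one period with zero demand, and every other demand is 0, 1 or 2;
- for all $t$, we have $\alpha_t=0$, $h_t=1/(1-\varepsilon)$ and $\beta_t=\beta$, where $\beta\le T^2$ is a positive integer.

**Remark 1.** Simple instances satisfy the stronger Wagner–Whitin condition of Zhang et al., which requires $\alpha_t+h_t\ge\alpha_{t+1}$ in the first stage and $\alpha_t+(1-\varepsilon)h_t\ge\alpha_{t+1}$ in the second.

Algorithms are deterministic and run on a random access machine. To *solve* an instance means to compute its optimal value. Logarithms are binary.

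## 3. Simulation of Formulas and Its Consequences

We first build a simple instance from a monotone formula. We then compare the choice of a best $S$-subproblem with formula satisfiability.

### 3.1. An Instance for Every Monotone Formula

Let $L\in[1,n]$, and let $A_1,\dots,A_m\subseteq[1,n-1]$ have a common size $a$. Put

$$D_{jt}=t+\mathbf 1[t\in A_j],\qquad \beta=\tfrac12L(L+1),\qquad B=Ln-a.\tag{5}$$

All period demands lie in $\{0,1,2\}$, so (5) defines a simple instance for each $\kappa\in[1,m-1]$. A *walk* is a sequence $0=t_0<\dots<t_\nu=n$ whose steps all equal $L$ or $L+1$. Write $A(z)=\bigcup_{j:z_j=0}A_j$.

**Proposition 1.** *For $z\in Z_\kappa$, we have $\operatorname{opt}(z)=B$ if some walk avoids $A(z)$, and $\operatorname{opt}(z)\ge B+1$ otherwise.*

A *monotone formula* $F$ is a tree of AND and OR gates of arbitrary fan-in, whose leaves are variables or constants. Its size $|F|$ is its number of nodes.

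A *maze* is a rectangular array whose cells are labelled by 0, 1 or a variable, with at most one variable cell in each column. A cell is *open under $z$* if its label evaluates to 1. A *passage* consists of one open cell in every column, with the row changing by at most one between consecutive columns.

**Proposition 2.** *For every monotone formula $F$ of depth $e$, there is a maze with $4e+1$ rows and at most $(8e+1)|F|$ columns that has a passage under $z$ exactly when $F(z)=1$.*

**Proposition 3.** *Consider a maze in $z_1,\dots,z_m$ with $w$ rows and $c$ columns, and put $L=w+1$. There are $n=O(w(c+w))$ and sets $A_1,\dots,A_m\subseteq[1,n-1]$ of equal size such that, for every $z\in Z_\kappa$ with $\kappa<m$, some walk avoids $A(z)$ exactly when the maze has a passage under $z$.*

The constructions are explicit, and combining them gives our main tool.

**Theorem 1.** *Let $F$ be a monotone formula of depth $e\ge1$ in $z_1,\dots,z_m$, and let $\kappa\in[1,m-1]$. There are a simple instance and an integer $B$ such that, for all $z\in Z_\kappa$,*

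$$\operatorname{opt}(z)=B\quad\text{if }F(z)=1,\qquad\operatorname{opt}(z)\ge B+1\quad\text{if }F(z)=0.$$

*The horizon $T=O(e^2|F|)$ depends only on $F$. The instance can be constructed in time $mT\operatorname{polylog}(mT)$.*

One immediate consequence is that the compact description of the $S$-subproblem has no counterpart when $z$ is free.

**Corollary 1.** *For infinitely many $m$, there is a simple instance with $T=O(m^2)$ such that every linear extended formulation of its convex hull has $2^{\Omega(m/\log m)}$ inequalities.*

*Proof.* Göös et al. (2018) give $m$-vertex graphs whose stable set polytopes, and hence vertex cover polytopes, have extension complexity $2^{\Omega(m/\log m)}$. Apply Theorem 1 to the conjunction of $z_u\vee z_v$ over all edges $uv$. The face with cost $B$ and $\sum_jz_j=\kappa$ projects onto the hull of the vertex covers of size $\kappa$.

The vertex cover polytope is the hull of these $m-1$ projections and the all-ones vector. By the union formulation of Balas (1998), its extension complexity is at most the sum of theirs plus $O(m)$. Hence some $\kappa$ gives the claimed bound. ∎

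### 3.2. Complexity of Choosing the $S$-subproblem

A *formula* without further qualification uses NOT and binary AND and OR. We use two standard facts (see Wegener 1987). A formula of size $\sigma$ can be rebalanced in polynomial time to depth $O(\log\sigma)$. Iterated addition, multiplication and comparison of integers have logarithmic-depth circuits, constructible in polynomial time.

Using one scenario for each literal would give $2N$ scenarios for $N$ variables and lose half of the exponent. The next proposition avoids this loss.

**Proposition 4.** *Let $\kappa\in[1,m-1]$.*

*(a) From a formula $H$ in $z$, one can construct a monotone formula that agrees with $H$ on $Z_\kappa$.*

*(b) From a formula $H$ in $N$ variables, where $2^N\le\binom m\kappa$, one can construct a monotone formula in $z$ that is true somewhere on $Z_\kappa$ exactly when $H$ is satisfiable.*

*In both cases the depth is $O(\log(m|H|))$, and the size and construction time are $(m|H|)^{O(1)}$.*

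*Proof.* (a) Rebalance $H$ and push the negations to the leaves. On $Z_\kappa$, the literal $\neg z_j$ is equivalent to $\sum_{i\ne j}z_i\ge\kappa$. The sorting network of Ajtai et al. (1983) gives a monotone formula of fan-in two and depth $O(\log m)$ for this condition. Substitute it for the literal.

(b) The combinatorial number system

$$\rho(z)=\sum_{j=1}^mz_j\binom{j-1}{z_1+\dots+z_j}$$

is a bijection from $Z_\kappa$ to $[0,\binom m\kappa-1]$. Its $N$ lowest bits therefore take every value in $\{0,1\}^N$. Each bit has a formula of depth $O(\log m)$: compute the prefix sums, look up the binomial coefficients in tables with $O(m)$ entries, and add the resulting $m$-bit numbers. Substitute these bits into $H$ and apply (a). ∎

We also use the following result of Williams (2014); see Abboud et al. (2016, Sect. 6).

> If, for every $c$, satisfiability of formulas with $N$ variables and size $N^c$ can be decided in time $O(2^N/N^c)$, then some language in NEXP has no polynomial-size formulas. That is, NEXP is not contained in non-uniform $\mathrm{NC}^1$.

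**Theorem 2.** *Each of the following implies that NEXP is not contained in non-uniform $\mathrm{NC}^1$.*

*(a) For some fixed rational $\varepsilon\in(0,1)$ and every $c$, simple instances with risk level $\varepsilon$ and $T\le m^c$ can be solved in time $O\big(\binom m{\varepsilon m}/m^c\big)$.*

*(b) For some fixed $\kappa\ge3$ and every $c$, simple instances with risk level $\kappa/m$ and $T\le m$ can be solved in time $O\big(\binom m\kappa/(\log m)^c\big)$.*

*Proof.* Let $H$ be a formula in $N$ variables of size polynomial in $N$.

(a) Choose the least $m$ such that $\varepsilon m$ is an integer and $\binom m{\varepsilon m}\ge2^N$. Between consecutive admissible values of $m$, this binomial coefficient grows by a bounded factor. Hence

$$m=\Theta(N),\qquad\binom m{\varepsilon m}=\Theta(2^N).\tag{6}$$

Proposition 4(b) and Theorem 1 give, in polynomial time, a simple instance with $T=m^{O(1)}$ whose optimum is $B$ exactly when $H$ is satisfiable. For every sufficiently large $c$, the assumed algorithm decides this in time $O(2^N/N^c)$. The result of Williams applies.

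(b) By adding fewer than $\kappa$ variables, assume that $\kappa$ divides $N$. Split the variables into $\kappa$ equal groups, and put $q=2^{N/\kappa}$. Introduce an indicator $z_{iu}$ for each group $i$ and each of its $q$ assignments $u$.

Rebalance $H$ and push its negations to the leaves. Replace each literal in group $i$ by the OR of the $z_{iu}$ for which $u$ satisfies that literal. Let $F$ be the conjunction of the result with the $\kappa$ clauses $\bigvee_uz_{iu}$. A vector with $\kappa$ ones that satisfies these clauses selects exactly one assignment for each group. Thus $F$ has a satisfying vector with $\kappa$ ones exactly when $H$ is satisfiable.

The formula $F$ has size $qN^{O(1)}$ and depth $O(\log N)$, so Theorem 1 gives $T\le qN^{O(1)}$. Add unused indicators until $m=\max\{T,\kappa q\}$. The instance is built in time $2^{2N/\kappa}N^{O(1)}$. Since $\log m\ge N/\kappa$, it is solved in time $2^NN^{O(1)-c}$, where the $O(1)$ does not depend on $c$. The result of Williams applies again. ∎

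For exponential savings there is a converse. In the next theorem, a statement about inputs *quasi-polynomial in $m$* means that, for every $c$, it holds for inputs of length at most $2^{(\log m)^c}$.

**Theorem 3.** *Fix $\gamma\in[0,1)$ and a rational $\varepsilon_0\in(0,1)$. The following are equivalent.*

*(i) Satisfiability of formulas with $N$ variables and size quasi-polynomial in $N$ can be decided in time $2^{(\gamma+o(1))N}$.*

*(ii) Simple instances with risk level $\varepsilon_0$ and length quasi-polynomial in $m$ can be solved in time $\binom m{\varepsilon_0m}^{\gamma+o(1)}$.*

*(iii) All instances of SLSCC with length quasi-polynomial in $m$ can be solved in time $2^{(\gamma+o(1))m}$, and those with equal probabilities in time $\binom m{\lfloor\varepsilon m\rfloor}^{\gamma}2^{o(m)}$.*

*Proof.* Statement (iii) implies (ii), because $\binom m{\varepsilon_0m}=2^{\Theta(m)}$. The reduction in Theorem 2(a) takes time polynomial in $N$ and $|H|$. By (6), it shows that (ii) implies (i).

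Assume (i), and consider an instance of length $\lambda$. The values $\operatorname{opt}(z)$ have a computable common denominator, and both it and their numerators have $\lambda^{O(1)}$ bits. By binary search, it suffices to decide $\lambda^{O(1)}$ questions of the form

$$\text{does some }z\text{ satisfy (3) and }\operatorname{opt}(z)\le V\,?\tag{7}$$

Given $z$, the numbers $E_t$, the arc lengths and the additive constant of Sect. 2 are obtained by comparisons, sums and products. The shortest path is obtained by $O(\log T)$ matrix squarings over $(\min,+)$. Hence the condition in (7) has a circuit of fan-in two and depth $(\log\lambda)^{O(1)}$, constructible in polynomial time. Unfolding it gives a formula in $m$ variables of quasi-polynomial size. This proves the first bound in (iii).

With equal probabilities we need only consider $z\in Z_\kappa$. Split the indicators into $\lceil m/b\rceil$ blocks of size at most $b=\lceil\log m\rceil$. Enumerate the numbers of ones in the blocks, subject to their sum being $\kappa$. There are at most $(b+1)^{\lceil m/b\rceil}=2^{o(m)}$ choices.

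A block of size $b_i$ with $\kappa_i$ ones can be parametrized surjectively by $\lceil\log\binom{b_i}{\kappa_i}\rceil$ bits, using a table of size $O(m)$. Since $\prod_i\binom{b_i}{\kappa_i}\le\binom m\kappa$, the total number of bits is at most

$$N=\Big\lceil\log\binom m\kappa\Big\rceil+\lceil m/b\rceil.$$

Substitute the tables into the formula for (7), and pad it to $N$ variables. As $N\ge m/b$, its size is quasi-polynomial in $N$. Applying (i) to each choice gives the second bound. ∎

**Remark 2.** The setup decisions are essential to Theorem 2(a). Fix $y$ in a simple instance with $\varepsilon=1/2$ and $T=m^{O(1)}$. On $Z_\kappa$, the scaled cost is an integer combination, with polynomially bounded coefficients, of the $z_j$ and the clauses
$$[E_t\ge v]=\bigvee_{j:D_{jt}\ge v}\neg z_j.$$
Enforce membership in $Z_\kappa$ by a multiple of $(\sum_jz_j-\kappa)^2$. Signs of clauses can be reversed by the identity

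$$(l_1\vee\dots\vee l_k)+\sum_{i=1}^k(l_1\vee\dots\vee l_{i-1}\vee\neg l_i)=k.$$

This gives a MAX-SAT instance with $m$ variables and polynomially many clauses, which Sakai et al. (2019) solve in time $2^{m-m^{\Omega(1)}}$. So a superpolynomial saving is available when $y$ is fixed, and the problem is polynomial when $z$ is fixed.

## 4. A Lower Bound for Branch-and-bound

We now consider trees that branch only on scenario indicators, as Algorithm 1 of Zhang et al. does. Each node fixes some indicators, and its two children fix one more to 0 and to 1.

At a node, take a set $R$ of undecided scenarios and a period $\tau\in[1,n]$. Let $Q(R,\tau)$ be the mixed-integer set defined by (1)–(4) and the fixings, except that (2) is imposed on a pair $(j,t)$ only when $z_j$ is fixed, or $j\in R$, or $t=\tau$.

**Definition 2.** A linear inequality is *$r$-local* at a node if it is valid for some $Q(R,\tau)$ with $|R|\le r$. The *$r$-local bound* is the minimum of the objective subject to all $r$-local inequalities. It is $+\infty$ if they are inconsistent.

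Every inequality valid for a single-period mixing set with the constraint (3) is $r$-local. The node constraints of Zhang et al., namely their (22)–(26) and (52)–(61), are 2-local. Each follows from the fixed scenarios and at most two others.

**Theorem 4.** *For all $m$ and $\kappa\in[1,m-1]$, there is a simple instance with $T=m^{O(1)}$ and optimal value $\mathrm{OPT}$ that has the following property. Let $1\le r\le\min\{\kappa,m-\kappa\}$. If a tree branches only on scenario indicators, and the $r$-local bound exceeds $\mathrm{OPT}-1$ at every leaf, then the number of leaves is at least*

$$\binom{m-2r}{\kappa-r}.$$

*Proof.* We use the fact that parity cannot be detected from a proper subset of the bits, as in many lower bounds for relaxations (e.g., Grigoriev 2001).

By Proposition 4(a), there are monotone formulas $F_b^0$ and $F_b^1$ of polynomial size that express, on $Z_\kappa$, that $z_1+\dots+z_b$ is even and odd, respectively. Apply Theorem 1 to

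$$F=\bigvee_{b=1}^m(F_b^0\wedge F_b^1).$$

Since $F$ vanishes on $Z_\kappa$, we have $\mathrm{OPT}\ge B+1$.

At a node, let $k_1$ be $\kappa$ minus the number of indicators fixed to 1. Let $k_0$ be $m-\kappa$ minus the number fixed to 0. We show that the $r$-local bound is at most $B$ whenever $k_0,k_1\ge r+1$.

*Step 1: two families of indicator vectors.* Choose undecided indices
$$u_0<\dots<u_r<v_0<\dots<v_r,$$
and put $b=u_r$. Assign the other undecided indicators so that exactly $k_1-r-1$ of them equal 1. The $2^{r+1}$ completions with $z_{u_i}+z_{v_i}=1$ for all $i$ lie in $Z_\kappa$. Split them into $W^0$ and $W^1$ according to whether $z_1+\dots+z_b$ is even or odd.

Any set $R$ with $|R|\le r$ misses some pair $\{u_i,v_i\}$. Exchanging the values on this pair gives a bijection $\pi_R:W^0\to W^1$ that preserves the coordinates in $R$ and the fixed coordinates. Taking singletons for $R$ shows that $W^0$ and $W^1$ have the same mean $\bar z$.

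*Step 2: joining two plans.* In the maze of $F$, the mazes of $F_b^0$ and $F_b^1$ are separated by spacer columns (see the Appendix). Fix a cell labelled 1 of the middle spacer column of this AND gate, and let $t^*$ be its position in time.

For $z\in W^0$ and $z'\in W^1$, choose a route through branch $b$ as follows. It crosses the maze of $F_b^0$ on cells open under $z$, visits the fixed cell, and crosses the maze of $F_b^1$ on cells open under $z'$. All its other cells are labelled 1. Choose the part before $t^*$ as a function of $z$ alone, and the part after $t^*$ as a function of $z'$ alone.

Convert the route into a walk $t_0,\dots,t_\nu$ by (10). Set up in each period $t_{k-1}+1$ and produce $t_k-t_{k-1}$ units there. Each position of the walk lies in at most one $A_j$, so $M_{t_{k-1}+1}=n-t_{k-1}$ and the production bounds hold. Put $s_0=0$ and

$$s_{jt}=\begin{cases}(X_t-D_{jt})(1-z_j),&t\le t^*,\\(X_t-D_{jt})(1-z'_j),&t>t^*.\end{cases}$$

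These numbers are nonnegative. Indeed, $X_t<D_{jt}$ only if $t$ is on the walk and in $A_j$. Then $t$ is a cell labelled $z_j$, and the indicator used in that part of the route equals 1.

Write $\omega(z,z')=(x,y,s)$. Each coordinate of $\omega$ depends on $z$ alone or on $z'$ alone. Hence the mean $\bar\omega$ of $\omega(z,\pi(z))$ over $z\in W^0$ is the same for all bijections $\pi:W^0\to W^1$.

*Step 3: the mean satisfies all $r$-local inequalities.* Fix $R$ and $\tau$. If $\tau\le t^*$, then every point $(\omega(z,\pi_R(z)),z)$ lies in $Q(R,\tau)$. If $\tau>t^*$, then every point $(\omega(z,\pi_R(z)),\pi_R(z))$ does. In either case $(\bar\omega,\bar z)\in\operatorname{conv}Q(R,\tau)$.

*Step 4: the mean has cost $B$.* We have $p_jh_t=1/(m-\kappa)$, $|A_j|=a$ and $\sum_j(1-\bar z_j)=m-\kappa$. The mean holding cost is therefore

$$\sum_t(\bar X_t-t)-\frac1{m-\kappa}\sum_j|A_j|(1-\bar z_j)=\sum_t(\bar X_t-t)-a.$$

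By (8), each of our plans satisfies $\beta\nu+\sum_t(X_t-t)=Ln$. The mean cost is thus $Ln-a=B$.

It follows that no node with $k_0,k_1\ge r+1$ is a leaf. The children of such a node have parameters $(k_0-1,k_1)$ and $(k_0,k_1-1)$. By induction and Pascal's identity, a node with $k_0,k_1\ge r$ has at least $\binom{k_0+k_1-2r}{k_1-r}$ leaves in its subtree. Applying this at the root proves the theorem. ∎

**Remark 3.** For fixed $r$ and $\varepsilon$, the bound is asymptotic to $(\varepsilon(1-\varepsilon))^r\binom m\kappa$. With $r=2$ and $\varepsilon=1/2$, the algorithm of Zhang et al. needs $\Omega(2^m/\sqrt m)$ branchings to bring its optimality gap below 1. Their bound of $2^m$ iterations can therefore be improved by at most a factor $O(\sqrt m)$. The theorem makes no claim about trees that also branch on setups.

## Appendix

**Proof of Proposition 1.** Here $E_t=t+\mathbf 1[t\in A(z)]$. Production in period 0 can be postponed to period 1 without increasing the cost, and $E_1>0$. By Sect. 2, it suffices to minimize over partitions $0=t_0<\dots<t_\nu=n$, with a setup in each period $t_{k-1}+1$ and with $X_t=E_{t_k}$ for $t_{k-1}<t\le t_k$.

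Put $\ell_k=t_k-t_{k-1}$. There are $m-\kappa$ served scenarios, each with $p_jh_t=1/(m-\kappa)$ and $|A_j|=a$. The holding cost is therefore

$$\sum_t(X_t-t)-a=\sum_k\Big(\tfrac12\ell_k(\ell_k-1)+\ell_k\mathbf 1[t_k\in A(z)]\Big)-a.$$

Our choice of $\beta$ gives the identity

$$\beta+\tfrac12\ell(\ell-1)=L\ell+\tfrac12(\ell-L)(\ell-L-1).\tag{8}$$

Since $\sum_k\ell_k=n$, the total cost is

$$B+\sum_k\Big(\tfrac12(\ell_k-L)(\ell_k-L-1)+\ell_k\mathbf 1[t_k\in A(z)]\Big).\tag{9}$$

Every summand is a nonnegative integer. It is zero exactly when $\ell_k\in\{L,L+1\}$ and $t_k\notin A(z)$. ∎

**Proof of Proposition 2.** In this construction, "open" and "closed" cells are those labelled 1 and 0. We use induction on $e$. A leaf is a single cell with the same label.

Let $e\ge1$, and let $\mathcal M_1,\dots,\mathcal M_k$ be the mazes of the children of the root. Add closed rows so that each has $w=4e-3$ rows.

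*Case 1: the root is AND.* Place the mazes from left to right, with $2w+1$ open *spacer columns* between consecutive ones. Then add four closed rows. Any passage crosses every $\mathcal M_i$. Conversely, passages of the $\mathcal M_i$ can be joined across the spacers. They can even be joined through any prescribed open cell of each middle spacer column.

*Case 2: the root is OR.* Use rows $0,\dots,w+3$. Call rows $0$ and $w+3$ the upper and lower *lanes*. There are four types of column.

| Rows | Separator | Entry | Child | Exit |
|---|---|---|---|---|
| $0$ | open | open | open | open |
| $1$ | closed | open | closed | closed |
| $2,\dots,w+1$ | closed | open | a column of $\mathcal M_i$ | open |
| $w+2$ | closed | closed | closed | open |
| $w+3$ | open | open | open | open |

Start with a separator. For each $i$, append $w+1$ entry columns, the child columns of $\mathcal M_i$, then $w+1$ exit columns and another separator. Finally, close the lower lane in the first separator and the upper lane in the last.

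Suppose that $\mathcal M_i$ has a passage. Follow the upper lane to the $i$th group of entry columns, descend to the start of that passage, and follow it. Then descend through the exit columns to the lower lane and stay there. This is a passage of the whole maze.

Conversely, any passage is in the upper lane at some separator and in the lower lane at the next. Let $\mathcal M_i$ lie between them. Row $w+2$ is closed from the first of these separators to the end of $\mathcal M_i$. Row 1 is closed from the start of $\mathcal M_i$ to the second separator. A passage cannot jump over a closed row, so it stays in rows $2,\dots,w+1$ throughout $\mathcal M_i$. It therefore contains a passage of $\mathcal M_i$.

In both cases there are $4e+1$ rows, and each column contains at most one variable cell. At most $2w+4\le8e$ columns are added per child. Summing over the formula gives at most $(8e+1)|F|$ columns. ∎

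**Proof of Proposition 3.** Number the rows $0,\dots,w-1$. Add $w$ columns labelled 1 at each end, so that every passage extends to one that starts and ends in row 0. Number the columns $0,\dots,C$, and put

$$P=2L+1=2w+3,\qquad n=CP.$$

The cell in column $g$ and row $i$ has *position* $gP+i$. In the last column only row 0 is used. A position in $[1,n-1]$ is a *wall* if it belongs to a cell labelled 0, or if it is congruent to $w$ or $-1$ modulo $P$. The *spare position* of column $g<C$ is $gP+2w+1$.

Let $A_j$ consist of:

- all walls;
- the positions of all cells labelled $z_j$;
- the spare positions of all columns that contain a variable other than $z_j$.

Each column containing a variable contributes exactly one non-wall position to each $A_j$. The sets therefore have equal size. For $z\in Z_\kappa$, the set $A(z)$ contains all walls, and it contains the position of a cell exactly when that cell is not open under $z$.

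Suppose that a walk avoids $A(z)$. Two steps from a cell position $gP+i$ lead to $(g+1)P+i'$ with $|i'-i|\le1$. The values $i'=-1$ and $i'=w$ give walls. By induction, the positions reached after an even number of steps are open cells in consecutive columns. The other positions have residues in $[w+1,2w+1]$, so none of them equals $n$. The walk thus gives a passage.

Conversely, take a passage with rows $i_0=0,i_1,\dots,i_C=0$. Between the positions of its cells in columns $g$ and $g+1$, insert

$$gP+L+\max\{i_g,i_{g+1}\}.\tag{10}$$

The two steps are $(L,L)$, $(L,L+1)$ or $(L+1,L+1)$, according as $i_{g+1}-i_g$ is $-1$, $0$ or $1$. The inserted position has residue in $[w+1,2w]$, so it lies in no $A_j$. We obtain a walk that avoids $A(z)$. ∎
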